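# The last iterate of stochastic forward-Douglas-Rachford splitting under non-vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic forward-Douglas-Rachford method for a solvable inclusion $0\in Ax+Bx+Qx$ in a separable Hilbert space, with $A,B$ maximally monotone and $Q$ cocoercive. The almost sure convergence theorem of Cevher, Vũ and Yurtsever requires summable variances $\sigma_n^2$. For regular, nonincreasing, nonsummable step sizes $\gamma_n$, we show that $\sum\gamma_n^2\sigma_n^2<\infty$ suffices for weak almost sure convergence in three cases: the steps are bounded away from zero; they are not square summable and $A+B$ is maximal; or $A$ and $B$ belong to a class that contains all convex subdifferentials. The last case allows non-vanishing variance.

We then consider the minimization of a sum of three convex functions, one smooth and two Lipschitz on their domains. For bounded variance, no relaxation and $\gamma_n=\gamma n^{-\alpha}$ with $1/2<\alpha<1$, the worst-case error of the last iterate has exact order $n^{-\min\{\alpha(1-\alpha),\,2\alpha-1\}/2}$. The upper bound holds for the expected supremum of all later errors, and the lower bound is attained by linear programs. The best exponent in this range is $\alpha=(\sqrt5-1)/2$.

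**Key words.** monotone inclusion, three-operator splitting, stochastic approximation, last iterate, lower bound

**AMS subject classifications.** 47H05, 62L20, 90C15, 90C25

## 1. Introduction

The three-operator splitting of Davis and Yin [13] contains the forward-backward, Douglas-Rachford and forward-Douglas-Rachford methods. Cevher, Vũ and Yurtsever [8] replaced its cocoercive operator by an unbiased estimate. Their main result [8, Theorem 4] gives weak almost sure convergence for a constant step size, provided that the variances are summable. With a sampling oracle, this calls for growing batches. Bounded variance is treated in [8, Theorem 11] and [25], under strong monotonicity.

Several later works remove strong monotonicity. Yurtsever, Gu and Sra [24] obtain the rate $O(n^{-1/2})$ for averaged iterates in convex minimization. Cortild, Cartis and Peypouquet [10] use vanishing relaxations and prove convergence to a fixed point of the mean of the random Davis–Yin operator. This mean differs in general from the deterministic operator, and they also propose a lifted variant. Stochastic projective splitting [14] converges almost surely with non-vanishing noise in finite dimension, but it is a different method, with two samples per iteration.

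For the method of [8] itself, non-vanishing noise forces the step sizes to zero. The usual Fejér estimate then controls the dual iterate $u_n$ only through $\gamma_nu_n$. The deterministic theory of variable steps [1, 2, 16] does not cover this regime, since it keeps the steps away from zero. Our purpose is to analyze the last iterate in this regime, for the problem of [8].

**Problem 1.** Let $\mathcal H$ be a real separable Hilbert space, let $A,B\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $U$ be bounded, self-adjoint and strongly positive. Let $\beta>0$ and let $Q\colon\mathcal H\to\mathcal H$ satisfy
$$\langle x-y\mid Qx-Qy\rangle\ge\beta\langle Qx-Qy\mid U(Qx-Qy)\rangle\qquad(x,y\in\mathcal H).$$
Assuming that
$$\mathcal P=\operatorname{zer}(A+B+Q)\ne\varnothing,\tag{1}$$
find a $\mathcal P$-valued random vector.

We prove two results.

- **Theorem 4** extends [8, Theorem 4] to vanishing steps. For convex minimization it gives weak almost sure convergence with one sample per iteration and steps $\gamma n^{-\alpha}$, $1/2<\alpha\le1$. It needs no strong convexity, no bound on the dual iterates and no qualification condition beyond (1).
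- **Theorem 7** gives the exact worst-case rate in objective value for $1/2<\alpha<1$, when the variance is bounded, there is no relaxation and the nonsmooth terms are Lipschitz on their domains. The best of these rates is $n^{1-\sqrt5/2}\approx n^{-0.118}$. Thus a second constraint makes the last iterate polynomially slower than that of the proximal stochastic gradient method [15].

Section 2 collects notation and three lemmas. Section 3 treats almost sure convergence, and section 4 treats the rate.

## 2. Notation and preliminary results

We follow [4] for monotone operator theory. In particular, $J_A=(\mathrm{Id}+A)^{-1}$, and the graph of a maximally monotone operator is sequentially closed in the weak-strong topology. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the indices, and $a\asymp b$ if also $b\lesssim a$. The set of Kuhn–Tucker pairs is
$$\mathcal K=\{(p,b)\in\operatorname{gra}B\mid -b-Qp\in Ap\}.$$

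The operator $A$ is *uniformly monotone at* $p$ if $\langle y-p\mid a-b\rangle\ge\phi(\|y-p\|)$ for all $(y,a)\in\operatorname{gra}A$ and $b\in Ap$, where $\phi$ is increasing and vanishes only at $0$. The operator $Q$ is *demiregular at* $x$ if $x_n\rightharpoonup x$ and $Qx_n\to Qx$ imply $x_n\to x$.

We call $A$ *sequentially paramonotone* if, for $(p,b)$ and $(y_n,a_n)$ in $\operatorname{gra}A$,
$$y_n\rightharpoonup y\quad\text{and}\quad\langle y_n-p\mid a_n-b\rangle\to0\qquad\Longrightarrow\qquad b\in Ay.$$
This is a variant of Bruck's demipositivity [7]. Cocoercive operators have this property, by closedness of the graph. So does $\partial f$ for $f\in\Gamma_0(\mathcal H)$: since $f(y_n)-f(p)-\langle y_n-p\mid b\rangle\le\langle y_n-p\mid a_n-b\rangle$, the point $y$ minimizes $f-\langle\cdot\mid b\rangle$.

In the rest of this section $U=\mathrm{Id}$. A *step* with parameters $(\gamma,\lambda)$ from $(x,u)\in\operatorname{gra}B$, *driven by* $(a,e)\in\mathcal H^2$, is defined by
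$$d=\gamma(a+u+Qx+e),\qquad y=x-d,\qquad x^++\gamma u^+=x+\gamma u-\lambda d,\qquad(x^+,u^+)\in\operatorname{gra}B.\tag{2}$$
We do not require $a\in Ay$. That condition is equivalent to $y=J_{\gamma A}(x-\gamma(u+Qx+e))$.

When two points or two steps are compared, $[\,\cdot\,]$ denotes the difference of corresponding quantities. For two points of $\operatorname{gra}B$ and $0\le\gamma'\le\gamma$, monotonicity gives
$$\|[x]+\gamma'[u]\|^2+(\gamma^2-\gamma'^2)\|[u]\|^2\le\|[x]+\gamma[u]\|^2.\tag{3}$$
In particular, $\|x^+-x\|$ and $\gamma\|u^+-u\|$ are at most $\lambda\|d\|$ in (2).

Fix $\varepsilon\in\,]0,1[$. The parameters $\gamma_n>0$ and $\lambda_n$ will satisfy
$$\varepsilon\le\lambda_n\le2-\varepsilon-\frac{\gamma_n}{2\beta},\tag{4}$$
$$\delta_n:=\gamma_n-\gamma_{n+1}\ge0,\qquad\sum_n\gamma_n=\infty,\qquad\delta_n=o(\gamma_n),\qquad\delta_{n+1}-\delta_n=O(\gamma_n\delta_n).\tag{5}$$
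Condition (5) holds for $\gamma_n=\gamma n^{-\alpha}$ with any $\alpha\in[0,1]$.

The first lemma is a pathwise form of the estimates in [8, 13].

**Lemma 1.** *There are $c,C>0$, depending only on $\varepsilon$, with the following property. For two steps with the same parameters $(\gamma,\lambda)$ satisfying (4), and for $0\le\gamma'\le\gamma$,*
$$\begin{aligned}&\|[x^+]+\gamma'[u^+]\|^2+(\gamma^2-\gamma'^2)\|[u^+]\|^2+c\|[d]\|^2+c\gamma\langle[x]\mid[u]+[Qx]\rangle\\&\qquad\le\|[x]+\gamma[u]\|^2-2\lambda\gamma\langle[y]\mid[a]\rangle-2\lambda\gamma\langle[x]\mid[e]\rangle+C\gamma^2\|[e]\|^2.\end{aligned}$$

*Proof.* Put $\Gamma=\langle[y]\mid[a]\rangle+\langle[x]\mid[u]+[Qx]\rangle$. Expanding (2) gives
$$\begin{aligned}\|[x^+]+\gamma[u^+]\|^2={}&\|[x]+\gamma[u]\|^2-2\lambda\gamma\Gamma-\lambda(2-\lambda)\|[d]\|^2\\&-2\lambda\gamma\langle[x]\mid[e]\rangle+2\lambda\gamma\langle[d]\mid[Qx]+[e]\rangle.\end{aligned}$$
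With $t=\gamma/(2\beta)\le2$, Young's inequality and cocoercivity give
$$2\gamma\langle[d]\mid[Qx]+[e]\rangle\le\Big(t+\frac{2\varepsilon}3\Big)\|[d]\|^2+\frac{2\gamma t}{t+\varepsilon/3}\langle[x]\mid[Qx]\rangle+\frac{3\gamma^2}\varepsilon\|[e]\|^2.$$
Since $2-\lambda\ge t+\varepsilon$, the claim follows from (3). ∎

**Lemma 2.** *Let $(\mathcal F_n)$ be a filtration. For $n\ge N$, let $Z_n,D_n,\rho_n\ge0$ be random variables, and let $w_n$ be $\mathcal F_n$-measurable with $\|w_n\|^2\le Z_n$. Let $\xi_n$ be $\mathcal F_{n+1}$-measurable with $\mathbf E[\xi_n\mid\mathcal F_n]=0$. Suppose that*
$$Z_{n+1}+D_n\le Z_n+\rho_n+\langle w_n\mid\xi_n\rangle,\qquad S:=\mathbf E\Big[Z_N+\sum_{n\ge N}(\rho_n+\|\xi_n\|^2)\Big]<\infty.$$
*Then $\mathbf E[\sup Z_n+\sum D_n]\lesssim S$, and $(Z_n)$ and $\sum\langle w_n\mid\xi_n\rangle$ converge almost surely.*

*Proof.* By induction each $Z_n$ is integrable. Let $M_k=\sum_{N\le n<k}\langle w_n\mid\xi_n\rangle$. Davis' inequality [11] bounds the expected maximum of a martingale by a constant times the expectation of its square function. Hence
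$$\mathbf E\max_{k\le K}|M_k|\lesssim\Big(S\,\mathbf E\max_{k\le K}Z_k\Big)^{1/2}.$$
Sum the recursion, absorb this term and let $K\to\infty$. This proves the bound and shows that $(M_k)$ converges. Finally, $Z_k-M_k-\sum_{n<k}\rho_n$ is nonincreasing and bounded below. ∎

The velocity $d_n/\gamma_n$ of the method is not controlled by Lemma 1. The next lemma shows that it becomes bounded when $A$ is replaced by its Yosida approximation with a parameter proportional to $\delta_n$.

**Lemma 3.** *Suppose that $0\in A0$, $0\in B0$, $Q0=0$, that (4) and (5) hold, and that $\gamma_n\to0$. Put $\kappa_n=16\delta_n/\varepsilon$. Consider consecutive steps with parameters $(\gamma_n,\lambda_n)$, $n\ge N$, driven by $(a_n,0)$, where*
$$a_n\in A(y_n-\kappa_na_n).\tag{6}$$
*Then $(x_n)$ and $(\gamma_nu_n)$ are bounded, $\sum\|d_n\|^2<\infty$, and $\|d_n\|/\gamma_n$ has a finite limit. Moreover,*
$$\langle y_n-y\mid a_n-a\rangle\ge-\kappa_n\|a\|^2/4\qquad\text{for all }(y,a)\in\operatorname{gra}A.\tag{7}$$

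Such a sequence is uniquely determined by its starting point, because $(A^{-1}+\kappa_n\mathrm{Id})^{-1}$ is maximally monotone.

*Proof.* By (6), the left side of (7) is at least $\kappa_n\langle a_n\mid a_n-a\rangle$. This proves (7), and also $\langle y_n\mid a_n\rangle\ge\kappa_n\|a_n\|^2$. Comparing with the zero step in Lemma 1, we obtain the boundedness claims and
$$\sum_n\big(\|d_n\|^2+\gamma_n\kappa_n\|a_n\|^2\big)<\infty.\tag{8}$$

Put $q_n=Qx_n$ and $v_n=d_n/\gamma_n=a_n+u_n+q_n$. We drop the index $n$ and write $\Delta$ for the increment from $n$ to $n+1$. Then
$$\Delta x+\gamma\Delta u=-\lambda\gamma v,\qquad\Delta y=\Delta x-\gamma\Delta v+\delta(v+\Delta v),\qquad\Delta a=\Delta v-\Delta u-\Delta q.$$
Consequently,
$$\begin{aligned}\langle\Delta y\mid\Delta a\rangle={}&-\frac{\lambda\gamma-\delta}2\,\Delta(\|v\|^2)-\Big(\gamma-\frac{\lambda\gamma-\delta}2\Big)\|\Delta v\|^2-\Big(1-\frac\delta{\lambda\gamma}\Big)\langle\Delta x\mid\Delta u+\Delta q\rangle\\&+\gamma\langle\Delta v\mid\Delta q\rangle+\frac\delta\lambda\langle\Delta u\mid\Delta u+\Delta q\rangle+\delta\langle\Delta v\mid\Delta a\rangle.\end{aligned}$$
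We estimate the terms for large $n$.

- The second and third terms add up to at most $-\frac{\varepsilon\gamma}2\|\Delta v\|^2-\frac\beta2\|\Delta q\|^2$.
- The fourth is at most $\frac\beta4\|\Delta q\|^2+\frac{\gamma^2}\beta\|\Delta v\|^2$.
- Since $\Delta u=\Delta v-\Delta q-\Delta a$, the last two add up to at most $\frac{4\delta}\varepsilon(\|\Delta v\|^2+\|\Delta q\|^2+\|\Delta a\|^2)$.

As $\gamma\to0$ and $\delta=o(\gamma)$, it follows that, for large $n$,
$$\langle\Delta y\mid\Delta a\rangle\le-\frac{\lambda\gamma-\delta}2\,\Delta(\|v\|^2)+\frac\kappa4\|\Delta a\|^2.$$
On the other hand, (6) and $\Delta\kappa=O(\gamma\kappa)$ give
$$\langle\Delta y\mid\Delta a\rangle\ge\kappa_{n+1}\|\Delta a\|^2+\Delta\kappa\,\langle a\mid\Delta a\rangle\ge\frac\kappa4\|\Delta a\|^2-O(\gamma^2\kappa)\|a\|^2.$$
Thus $\|v_{n+1}\|^2\le\|v_n\|^2+O(\gamma_n\kappa_n)\|a_n\|^2$, and $(\|v_n\|)$ converges by (8). ∎

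## 3. Almost sure convergence

Let $(x_1,u_1)$ be a square integrable random point of $\operatorname{gra}B$, and let $(r_n)_{n\ge1}$ be square integrable random vectors.

**Algorithm 1** (stochastic forward-Douglas-Rachford splitting). For $n=1,2,\ldots$,
$$\begin{aligned}y_n&=J_{\gamma_nUA}\big(x_n-\gamma_nU(u_n+r_n)\big),\\\bar x_{n+1}&=x_n+\gamma_nUu_n+\lambda_n(y_n-x_n),\\x_{n+1}&=J_{\gamma_nUB}\,\bar x_{n+1},\qquad u_{n+1}=(\gamma_nU)^{-1}(\bar x_{n+1}-x_{n+1}).\end{aligned}$$

For constant $\gamma_n$ this is [8, Algorithm 1]. For $\lambda_n=1$ it is [8, Algorithm 6], up to notation. Set
$$\mathcal F_n=\sigma(x_1,u_1,r_1,\ldots,r_{n-1}),\qquad e_n=r_n-Qx_n,\qquad\sigma_n^2=\mathbf E[\|e_n\|^2\mid\mathcal F_n].$$

**Theorem 4.** *In Problem 1, suppose that (4) and (5) hold and that, almost surely,*
$$\mathbf E[r_n\mid\mathcal F_n]=Qx_n\quad\text{for all }n,\qquad\sum_n\frac{\gamma_n^2\sigma_n^2}{1+\|x_n\|^2}<\infty.\tag{9}$$
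*Then the following hold almost surely.*

(i) *$(x_n)$ is bounded, $x_n-y_n\to0$, and $Qx_n\to Qx^*$, where $x^*$ is any point of $\mathcal P$.*

(ii) *$(x_n)$ converges weakly to a $\mathcal P$-valued random vector $x$ in each of these cases:*

- (a) *$\inf\gamma_n>0$. In this case $(x_n,u_n)$ converges weakly to a point of $\mathcal K$.*
- (b) *$\sum\gamma_n^2=\infty$ and $A+B$ is maximally monotone.*
- (c) *$A$ and $B$ are sequentially paramonotone.*

(iii) *If $A+B$ is maximally monotone, then $\sum_{k\le n}\lambda_k\gamma_kx_k/\sum_{k\le n}\lambda_k\gamma_k$ converges weakly to a $\mathcal P$-valued random vector.*

(iv) *If one of $A,B,Q$ is uniformly monotone at some $x^*\in\mathcal P$, then $x_n\to x^*$. In (ii), $x_n\to x$ whenever $Q$ is demiregular at $x$.*

*Proof.* **Normalization.** Pass to the scalar product $\langle U^{-1}\cdot\mid\cdot\rangle$ and the operators $UA,UB,UQ$. This preserves the hypotheses, so we may take $U=\mathrm{Id}$.

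Fix $(x^*,u^*)\in\mathcal K$ and put $a^*=-u^*-Qx^*$. Replacing $A,B,Q,u_n,r_n$ by $A-a^*$, $B-u^*$, $Q-Qx^*$, $u_n-u^*$, $r_n-Qx^*$ does not change $x_n$ or $y_n$. After a translation we may therefore assume that
$$x^*=0,\qquad0\in A0,\qquad0\in B0,\qquad Q0=0.\tag{10}$$
Iteration $n$ is then a step (2) driven by $(a_n,e_n)$, with $a_n\in Ay_n$ and $d_n=x_n-y_n$. Put $z_n=x_n+\gamma_nu_n$.

Lemma 1 gives $\mathbf E[\|z_{n+1}\|^2\mid\mathcal F_n]\le\|z_n\|^2+C\gamma_n^2\sigma_n^2$, and (3) gives $\|x_n\|\le\|z_n\|$. By (9) and the Robbins–Siegmund theorem [19], $(z_n)$ is almost surely bounded. Hence $\sum\gamma_n^2\sigma_n^2<\infty$ almost surely.

Replace $e_n$ by $0$ as soon as $\sum_{k\le n}\gamma_k^2\sigma_k^2$ exceeds a fixed level. The resulting process coincides with the original one on an event whose probability tends to $1$ as the level grows. We may thus assume that $\sum\gamma_n^2\mathbf E\|e_n\|^2<\infty$.

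**Energy estimate.** For $(p,b)\in\mathcal K$ let
$$\Gamma_n(p,b)=\langle y_n-p\mid a_n+b+Qp\rangle+\langle x_n-p\mid u_n-b\rangle+\langle x_n-p\mid Qx_n-Qp\rangle.$$
Each of the three terms is nonnegative. Apply Lemmas 1 and 2, comparing with the stationary step from $(p,b)$ driven by $(-b-Qp,0)$. We find that, almost surely,
$$\|z_n-p-\gamma_nb\|\ \text{converges},\qquad\sum_n\gamma_n\Gamma_n(p,b)<\infty.\tag{11}$$
This holds simultaneously on a countable dense subset $\mathcal K_0$ of $\mathcal K$ containing $(0,0)$. With $\Gamma_n=\Gamma_n(0,0)$, the same lemmas show that
$$\mathcal Z=\sup_n\|z_n\|^2+\sum_n\Big(\|d_n\|^2+\gamma_n\Gamma_n+(\gamma_n^2-\gamma_{n+1}^2)\|u_{n+1}\|^2+\gamma_n^2\|e_n\|^2\Big)$$
satisfies
$$\mathbf E\mathcal Z\lesssim\mathbf E\|z_1\|^2+\sum_n\gamma_n^2\mathbf E\|e_n\|^2.\tag{12}$$
We have $\|a_n\|\le\|u_{n+1}\|+3\|d_n\|/\gamma_n+\|Qx_n\|+\|e_n\|$ and $\beta\|Qx_n\|^2\le\Gamma_n$. Therefore
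$$\sum_n\gamma_n\delta_n\|a_n\|^2\lesssim\mathcal Z.\tag{13}$$

**Slow oscillation.** We claim that, almost surely, for every choice of indices $k(n)\ge n$,
$$\sum_{n\le j<k(n)}\gamma_j\to0\quad\Longrightarrow\quad x_{k(n)}-x_n\to0.\tag{14}$$
This is trivial if $\inf\gamma_n>0$. Otherwise, let $(x_n^N,u_n^N)_{n\ge N}$ be the sequence of Lemma 3 started at $(x_N,u_N)$. Lemmas 1 and 2, together with (7) and (13), give
$$\mathbf E\sup_{n\ge N}\|x_n-x_n^N\|^2\lesssim\mathbf E\sum_{n\ge N}\big(\gamma_n\delta_n\|a_n\|^2+\gamma_n^2\|e_n\|^2\big)\to0\qquad(N\to\infty).$$
Hence, almost surely,
$$\inf_N\ \sup_{n\ge N}\|x_n-x_n^N\|=0.\tag{15}$$
For each $N$, Lemma 3 gives $\sup_n\|x^N_{n+1}-x^N_n\|/\gamma_n<\infty$. This proves (14).

From now on we argue pathwise. Let $t_n\ge0$ and suppose that $T_n=\sum_{j\ge n}\gamma_jt_j$ is finite. Let $k(n)$ be the first $k\ge n$ with $t_k\le\sqrt{T_n}$, which exists because $\sum\gamma_n=\infty$. Then $\sum_{n\le j<k(n)}\gamma_j\le\sqrt{T_n}$, so
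$$t_{k(n)}\to0\qquad\text{and}\qquad x_{k(n)}-x_n\to0.\tag{16}$$

(i) and (iv): Boundedness and $d_n\to0$ follow from (12). Apply (16) with $t_n=\Gamma_n$. Then $Qx_{k(n)}\to0$, and $Qx_n\to0$ because $Q$ is Lipschitzian. Under uniform monotonicity at $x^*=0$ we get $x_{k(n)}\to0$, and hence $x_n\to0$. The assertion on demiregularity follows from (i) and (ii).

(ii)(a): Here $\gamma_n\to\gamma_\infty>0$. The sequence $(x_n,u_n)$ is bounded, and $a_n+u_n=d_n/\gamma_n-Qx_n-e_n\to0$. The maximally monotone operator
$$(y,u)\mapsto(Ay+u)\times(B^{-1}u-y)$$
contains $(a_n+u_n,d_n)$ in its value at $(y_n,u_n)$. By closedness of its graph and of that of $Q$, every weak cluster point $(x,u)$ of $(x_n,u_n)$ lies in $\mathcal K$.

By (11) and density, $\|z_n-p-\gamma_\infty b\|$ converges for all $(p,b)\in\mathcal K$. Opial's argument shows that all cluster points have the same value of $x+\gamma_\infty u$. By (3) they coincide. This also settles the remaining assertions when $\inf\gamma_n>0$.

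**Uniqueness of cluster points.** Assume from now on that $\gamma_n\to0$. Let $(p,b),(p',b')\in\mathcal K_0$. By (11), $\langle z_n\mid p-p'\rangle$ converges. Apply (16) with $t_n=\Gamma_n(p,b)+\Gamma_n(p',b')$. Along $k=k(n)$,
$$\langle x_k-p\mid u_k-b\rangle\to0\qquad\text{and}\qquad\langle x_k-p'\mid u_k-b'\rangle\to0.$$
Subtracting shows that $\langle u_k\mid p-p'\rangle$ is bounded. Thus $\langle x_k\mid p-p'\rangle=\langle z_k-\gamma_ku_k\mid p-p'\rangle$ converges, and so does $\langle x_n\mid p-p'\rangle$.

By density, $\langle x_n\mid p-p'\rangle$ converges for all $p,p'\in\mathcal P$. Hence $(x_n)$ has at most one weak cluster point in $\mathcal P$, and the same is true of the averages in (iii). It remains to show that all their cluster points lie in $\mathcal P$.

(ii)(c): Let $x_{n_j}\rightharpoonup x$ and apply (16) with $t_n=\Gamma_n$. Both $x_{k(n_j)}$ and $y_{k(n_j)}$ converge weakly to $x$. Sequential paramonotonicity gives $0\in Ax$ and $0\in Bx$. Also $Qx=0$ by (i).

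(ii)(b): The operator $M=A+B+Q$ is maximally monotone. Fix $N$ and mark the sequence $(x_n^N,u_n^N)$ and its associated quantities by tildes. By Lemma 3, $\tilde v_n=\tilde d_n/\gamma_n$ has convergent norms and $\sum\gamma_n^2\|\tilde v_n\|^2<\infty$. Hence $\tilde v_n\to0$.

Let $q=a+b+Qp$ with $a\in Ap$ and $b\in Bp$. The sequence $(\gamma_n\tilde a_n)$ is bounded, so (7) gives
$$\langle\tilde x_n-p\mid\tilde v_n-q\rangle\ge\langle\tilde v_n\mid\gamma_n(\tilde a_n-a)\rangle-\kappa_n\|a\|^2/4\to0.$$
By maximality, the weak cluster points of $(\tilde x_n)$ lie in $\mathcal P$. Since $\mathcal P$ is closed, (15) gives the same conclusion for $(x_n)$.

(iii): Take $p,q,b$ as above, and compare in Lemma 1 with the stationary step from $(p,b)$ driven by $(-b-Qp,0)$. We have
$$\langle y_n-p\mid a_n+b+Qp\rangle\ge\langle y_n-p\mid q\rangle.$$
The series $\sum\lambda_n\gamma_ne_n$ and $\sum\lambda_n\gamma_n\langle x_n\mid e_n\rangle$ converge almost surely. On that event, the partial sums of $\sum\lambda_n\gamma_n\langle y_n-p\mid q\rangle$ are bounded above for every $(p,q)\in\operatorname{gra}M$. Every weak cluster point $x$ of the averages therefore satisfies $\langle x-p\mid q\rangle\le0$. By maximality, $x\in\mathcal P$. ∎

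**Corollary 5.** *Let $f,g\in\Gamma_0(\mathcal H)$, let $h\colon\mathcal H\to\mathbb R$ be convex with a $\beta^{-1}$-Lipschitz gradient, and suppose that $\operatorname{zer}(\partial f+\partial g+\nabla h)\ne\varnothing$. Run Algorithm 1 with*
$$A=\partial f,\quad B=\partial g,\quad Q=\nabla h,\quad U=\mathrm{Id},\quad\lambda_n=1,\quad\gamma_n=\gamma n^{-\alpha},\tag{17}$$
*where $0<\gamma<2\beta$ and $1/2<\alpha\le1$. Suppose that the estimates are conditionally unbiased and $\sigma_n^2\le\sigma^2(1+\|x_n\|^2)$. Then $(x_n)$ converges weakly, almost surely, to a random minimizer of $f+g+h$.*

*Proof.* The gradient $\nabla h$ is $\beta$-cocoercive [4], so Theorem 4(ii)(c) applies. ∎

**Remark 6.**

(i) For constant steps, Theorem 4 recovers [8, Theorem 4], with the convention that $\mathcal F_n$ contains the past estimates.

(ii) The noise condition is sharp. Take $\mathcal H=\mathbb R$, $A=B=Q=0$ and independent centered Gaussian errors. Then $x_{n+1}=x_n-\lambda_n\gamma_ne_n$, which diverges almost surely if $\sum\gamma_n^2\sigma_n^2=\infty$.

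(iii) The condition $\sum\gamma_n^2=\infty$ in (b) is necessary, as it is for the proximal point method [6]. Let $A$ be the rotation by $\pi/2$ in $\mathbb R^2$, with $B=Q=0$, $\lambda_n=1$ and no noise. Then $\|x_{n+1}\|^2=\|x_n\|^2/(1+\gamma_n^2)$. So square summable steps need some restriction on the operators, such as (c). We do not know whether the last two conditions in (5) can be dropped.

(iv) For two operators, related results are in [5, 9, 17]. Comparison with restarted trajectories is classical [18], and the closedness argument in (ii)(a) follows the idea of [21]. The additional ingredient here is Lemma 3. By (13), the error caused by its regularization is bounded by the energy that the decreasing steps dissipate.

## 4. Exact convergence rate

Fix $\alpha\in\,]1/2,1[$, $\beta>0$, $\gamma\in\,]0,2\beta[$ and $R>0$, and consider Algorithm 1 with (17). An *instance* consists of $\mathcal H,f,g,h$ as in Corollary 5, a deterministic starting pair and conditionally unbiased estimates, such that:

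- $f$ and $g$ are $R$-Lipschitz on their domains, so that indicators of closed convex sets are allowed;
- $\mathbf E\|e_n\|^2\le R^2$ for all $n$;
- $\|x_1-x^*\|$, $\|u_1\|$, $\|u^*\|$ and $\|\nabla h(x^*)\|$ are at most $R$ for some $(x^*,u^*)\in\mathcal K$.

Let $F^*=\min(f+g+h)$ and define
$$\operatorname{err}_n=|f(y_n)+g(x_n)+h(x_n)-F^*|+\|x_n-y_n\|,\qquad\nu=\tfrac12\min\{\alpha(1-\alpha),\,2\alpha-1\}.$$

**Theorem 7.** *There are $c,C,n_0>0$, depending only on $\alpha,\beta,\gamma,R$, such that the following hold for every $n\ge n_0$.*

(i) *Every instance satisfies $\mathbf E\big[\sup_{k\ge n}\operatorname{err}_k\big]\le Cn^{-\nu}$.*

(ii) *There is a finite-dimensional instance, in which $f$ and $g$ are indicators of polyhedral cones and $h$ is linear, such that $\mathbf E[\operatorname{err}_n]\ge\mathbf E[h(x_n)]-F^*\ge cn^{-\nu}$. For $\alpha\ge(\sqrt5-1)/2$ it can be chosen without noise.*

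*The exponent $\nu$ is largest at $\alpha=(\sqrt5-1)/2$, where it equals $(\sqrt5-2)/2$.*

Throughout the proof $n$ is large, constants depend only on $\alpha,\beta,\gamma,R$, and
$$m=\lceil n^\alpha\rceil\asymp1/\gamma_n.$$

### 4.1. The upper bound

We use the normalization (10), which subtracts affine functions from $f,g,h$. All three functions are then nonnegative and vanish at $0$, and $f,g$ are $3R$-Lipschitz on their domains. By convexity, (3) and (12),
$$F_t:=f(y_t)+g(x_t)+h(x_t)\le\Gamma_t,\qquad\|x_t\|^2+\gamma_t^2\|u_t\|^2\le\mathcal Z,\qquad\mathbf E\mathcal Z\lesssim1.$$
The original objective error is $F_t-\langle a^*\mid d_t\rangle$, so $\operatorname{err}_t\lesssim F_t+\|d_t\|$.

The main estimate bounds the movement of the iterates over $m/2$ steps.

**Lemma 8.** *Let*
$$\omega_k=\frac1m\sum_{k-m/2\le j\le k}\big(\|x_k-x_j\|^2+\gamma_k^2\|u_k-u_j\|^2\big),\qquad\Omega=\max_{n\le k\le2n}\omega_k.$$
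*Then $\mathbf E\Omega\lesssim n^{-2\nu}$.*

*Proof.* By Lemmas 1 and 2, removing the noise at all times $t\ge n/2$ changes the trajectory by
$$\mathbf E\sup_t\big(\|[x_t]\|^2+\gamma_t^2\|[u_t]\|^2\big)\lesssim n^{1-2\alpha}\le n^{-2\nu}.$$
We may therefore assume that $e_t=0$ for $t\ge n/2$.

**Step 1: an inequality between two times.** Put
$$\xi_t=\frac{x_{t+1}-x_t}{\gamma_t},\qquad\eta_t=y_t-x_{t+1}=\gamma_t(u_{t+1}-u_t).$$
Then $a_t+\nabla h(x_t)=-\xi_t-u_{t+1}-e_t$ and $\langle\xi_t\mid\eta_t\rangle\ge0$. For all $t,s$, convexity and the descent lemma give
$$\begin{aligned}(f+h)(y_t)-(f+h)(y_s)&\le-\langle\xi_t+u_{t+1}+e_t\mid y_t-y_s\rangle+\|d_t\|^2/(2\beta),\\g(x_{t+1})-g(x_{s+1})&\le\langle u_{t+1}\mid x_{t+1}-x_{s+1}\rangle.\end{aligned}$$
Define
$$G_t=(f+h)(y_t)+g(x_{t+1}),\qquad L_t=G_t+\langle u_{t+1}\mid\eta_t\rangle.$$
Adding the two inequalities yields
$$L_t-L_s+\langle\xi_t\mid x_{t+1}-x_{s+1}\rangle+\langle\eta_s\mid u_{s+1}-u_{t+1}\rangle\le\langle\xi_t\mid\eta_s\rangle+\langle e_t\mid y_s-y_t\rangle+\frac{\|d_t\|^2}{2\beta}.$$
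With $X(t,s)=\frac12\|x_t-x_s\|^2$ and $Y(t,s)=\frac12\|u_t-u_s\|^2$, this implies
$$\begin{aligned}&L_t-L_s+\frac{X(t+1,s+1)-X(t,s+1)}{\gamma_t}+\gamma_s\big(Y(s+1,t+1)-Y(s,t+1)\big)\\&\qquad\le\langle\xi_t\mid\eta_s\rangle-\frac{\gamma_t}2\|\xi_t\|^2+\frac{\|d_t\|^2}{2\beta}+\langle e_t\mid y_s-y_t\rangle.\end{aligned}\tag{18}$$

**Step 2: the weights.** For real $\tau$ define
$$\chi(\tau)=\frac{(m-|\tau|)_+^2}{m^3},\qquad\psi(\tau)=\frac\alpha6\,\chi(\tau)\,(m\operatorname{sgn}\tau-4\tau),$$
and set
$$\mu(t,s)=\chi(t-s)+\frac{\psi(t-s)}t.$$
The function $\chi$ is even and $\psi$ is odd. For $t\ge2m$ we have $\frac34\chi(t-s)\le\mu(t,s)\le\frac54\chi(t-s)$. On each open half-line, $\chi$ and $\psi$ have Lipschitz derivatives, with $\chi^{(j)}=O(m^{-1-j})$ and $\psi^{(j)}=O(m^{-j})$ for $j\le2$. Direct differentiation gives
$$2\psi'(\tau)+2\alpha\chi(\tau)+\alpha\tau\chi'(\tau)=0\qquad(\tau\ne0).\tag{19}$$

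Fix $k\in[n,2n]$. Multiply (18) by $\mu(t,s)$ and sum over $t,s\in I=\{2m,\ldots,k-1\}$. Only pairs with $|t-s|<m$ contribute, and $\gamma_s\asymp\gamma_t$ for these. Also $\sum_{s\in I}\mu(t,s)\asymp1$. Put
$$\mathcal E=m^\alpha+n\gamma_n.$$

**Step 3: the right side.** The function $s\mapsto\mu(t,s)\gamma_s\mathbf 1_I(s)$ has total variation $O(\gamma_t/m)$. By summation by parts, $\bar\eta_t=\sum_{s\in I}\mu(t,s)\eta_s$ satisfies $\|\bar\eta_t\|\lesssim\sqrt{\mathcal Z}/m$. By Young's inequality, the first two terms on the right of (18) contribute at most a constant times
$$\sum_{t\in I}\frac{\|\bar\eta_t\|^2}{\gamma_t}\lesssim\frac{n\mathcal Z}{m^2\gamma_n}\lesssim\mathcal E\mathcal Z.$$
The third term contributes $O(\mathcal Z)$. The last contributes
$$\Xi=\sum_{t,s\in I}\mu(t,s)\langle e_t\mid y_s-y_t\rangle,$$
which does not depend on $k$, because $e_t=0$ for $t\ge n/2$.

Nonexpansiveness of the resolvent and unbiasedness give $|\mathbf E\langle e_t\mid y_t\rangle|\le\gamma_tR^2$. Next, $\bar e_s=\sum_{t\in I}\mu(t,s)e_t$ satisfies $\mathbf E[\bar e_s\mid\mathcal F_{s-m}]=0$ and $\mathbf E\|\bar e_s\|^2\lesssim1/m$. Let $\hat y_s$ be the value of $y_s$ when the noise is removed from time $s-m$ on. It is $\mathcal F_{s-m}$-measurable, and Lemma 1 gives $\mathbf E\|y_s-\hat y_s\|^2\lesssim m\gamma_s^2$. Hence
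$$\mathbf E\langle\bar e_s\mid y_s\rangle=\mathbf E\langle\bar e_s\mid y_s-\hat y_s\rangle\lesssim\gamma_s.$$
It follows that $\mathbf E\Xi\lesssim\sum_{t\le2n}\gamma_t\lesssim\mathcal E$.

**Step 4: the terms in $L$.** Since $h\ge0$ is smooth, $h(y_t)\le2h(x_t)+\|d_t\|^2/\beta$. Thus $0\le G_t\le2F_t+F_{t+1}+\|d_t\|^2/\beta$. Moreover,
$$2\gamma_t\langle u_{t+1}\mid\eta_t\rangle=\gamma_{t+1}^2\|u_{t+1}\|^2-\gamma_t^2\|u_t\|^2+(\gamma_t^2-\gamma_{t+1}^2)\|u_{t+1}\|^2+\|\eta_t\|^2.$$
So every partial sum of $\sum\gamma_tL_t$ is $O(\mathcal Z)$.

The terms in $L$ add up to $\sum_{t\in I}c_tL_t$, where
$$c_t=\sum_{\tau:\ t-\tau\in I}\psi(\tau)\Big(\frac1t+\frac1{t-\tau}\Big)=O(m/t).$$
We have $c_{t+1}-c_t=O(m/t^2)$, with an additional $O(1/t)$ when $t$ is within $m$ of an end of $I$. The supremum and the total variation of $c_t/\gamma_t$ are therefore at most a constant times
$$\sum_{t\ge2m}mt^{\alpha-2}+m^\alpha+mn^{\alpha-1}\lesssim m^\alpha.$$
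By summation by parts, $\sum c_tL_t=O(\mathcal E\mathcal Z)$.

**Step 5: the terms in $X$ and $Y$.** Extend $\gamma_t=\gamma t^{-\alpha}$ to real $t$ and put $P(t,s)=\mu(t,s)/\gamma_t$. The terms in $X$ add up to
$$\begin{aligned}&\sum_{s\in I}P(k-1,s)X(k,s+1)-\sum_{s\in I}P(2m,s)X(2m,s+1)\\&\qquad+\sum_{2m<t<k}\ \sum_{2m<s\le k}\big(P(t-1,s-1)-P(t,s-1)\big)X(t,s).\end{aligned}\tag{20}$$
The second sum is $O(m^\alpha\mathcal Z)$. Two parts of the double sum are $O(\mathcal Z)$:

- the terms with $s=k$, because $P(\cdot,k-1)$ has total variation $O(1/(m\gamma_n))=O(1)$;
- the terms with $|t-s|\le1$, because $P=O(1)$ and $X(t,t+1)\le\|d_t\|^2/2$.

The remaining index set is symmetric. On it, the coefficient of $X(t,s)$ equals $-\partial_1P(t,s)+O(m^{-3}/\gamma_t)$, and it vanishes for $|t-s|>m+1$. With $\tau=t-s$,
$$\begin{aligned}\gamma_t\,\partial_1P(t,s)&=\chi'(\tau)+\frac{\psi'(\tau)+\alpha\chi(\tau)}t+O(t^{-2}),\\\gamma_s\,\partial_1P(s,t)&=-\chi'(\tau)+\frac{\psi'(\tau)+\alpha\chi(\tau)}t+O(t^{-2}).\end{aligned}$$
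Since $\gamma_t/\gamma_s=1-\alpha\tau/t+O(m^2/t^2)$, identity (19) gives
$$\partial_1P(t,s)+\partial_1P(s,t)=O(t^{-2}/\gamma_t).$$
As $X$ is symmetric and $X\lesssim\mathcal Z$, the remaining terms have a sum of absolute value at most a constant times
$$\mathcal Z\sum_{t\in I}\frac{m(t^{-2}+m^{-3})}{\gamma_t}\lesssim\mathcal E\mathcal Z.$$

After exchanging $t$ and $s$, the terms in $Y$ also have the form (20), with $\widetilde P(t,s)=\gamma_t\mu(s,t)$ in place of $P$. Now
$$\begin{aligned}\gamma_t^{-1}\partial_1\widetilde P(t,s)&=\chi'(\tau)-\frac{\psi'(\tau)+\alpha\chi(\tau)}t+O(t^{-2}),\\\gamma_s^{-1}\partial_1\widetilde P(s,t)&=-\chi'(\tau)-\frac{\psi'(\tau)+\alpha\chi(\tau)}t+O(t^{-2}),\end{aligned}$$
and $\gamma_s/\gamma_t=1+\alpha\tau/t+O(m^2/t^2)$. The same identity (19) gives $\partial_1\widetilde P(t,s)+\partial_1\widetilde P(s,t)=O(\gamma_tt^{-2})$.

Every bound on the coefficients is thus multiplied by $\gamma_t^2$. On the relevant pairs, $\gamma_t^2Y(t,s)\lesssim\mathcal Z$ and $\gamma_t^2Y(t,t+1)\le\|d_t\|^2/2$. So here too everything except the first sum in (20) is $O(\mathcal E\mathcal Z)$.

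**Step 6: conclusion.** The first sums for $X$ and $Y$ together are at least a constant times $\omega_k/\gamma_n$. Steps 3–5 give $\omega_k/\gamma_n\le C_1(C_2\mathcal E\mathcal Z+\Xi)$, and the right side does not depend on $k$. Therefore
$$\mathbf E\Omega\lesssim\gamma_n\mathcal E\asymp n^{-\alpha(1-\alpha)}+n^{1-2\alpha}.\qquad∎$$

*Proof of Theorem 7(i).* We return to the original noise and put
$$T=\sum_{t\ge n/2}\gamma_t^2\|e_t\|^2,\qquad M=\sup_{k>j\ge n/2}\Big|\sum_{j\le t<k}\gamma_t\langle x_t\mid e_t\rangle\Big|.$$
Then $\mathbf ET\lesssim n^{-2\nu}$, and Davis' inequality gives $\mathbf EM\lesssim(\mathbf E\mathcal Z\,\mathbf ET)^{1/2}\lesssim n^{-\nu}$.

Let $k\in[n,2n]$. Choose $j\in[k-m/2,k-m/4]$ with $\|x_k-x_j\|^2+\gamma_k^2\|u_k-u_j\|^2\lesssim\Omega$. Then $\|z_j-z_k\|\lesssim\sqrt\Omega+\sqrt{\mathcal Z}\,m/n$. Sum Lemma 1, with the zero step as comparison, from $j$ to $k-1$. Since $\gamma_s\asymp1/(k-j)$, we get
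$$\frac1{k-j}\sum_{j\le s<k}F_s\lesssim\big|\|z_j\|^2-\|z_k\|^2\big|+T+M\lesssim\sqrt{\mathcal Z\Omega}+\frac mn\mathcal Z+T+M.\tag{21}$$

For $j\le s<k$ we have $y_s=J_{\gamma_kA}(y_s+\gamma_ka_s)$ and
$$y_s+\gamma_ka_s=x_s-\gamma_k(u_s+r_s)-(1-\gamma_k/\gamma_s)d_s.$$
Nonexpansiveness of the resolvent gives
$$\|y_k-y_s\|\le\|x_k-x_s\|+\gamma_k\|u_k-u_s\|+\gamma_k\|r_k-r_s\|+\|d_s\|.$$
Hence the mean over $s$ of $\|x_k-x_s\|+\|y_k-y_s\|+\|d_s\|$ is $O(\sqrt\Omega+\sqrt T+\sqrt{\mathcal Z/m})$.

The Lipschitz properties of $f$, $g$ and $\nabla h$ give
$$F_k+\|d_k\|\le F_s+C(1+\sqrt{\mathcal Z})\big(\|x_k-x_s\|+\|y_k-y_s\|+\|d_s\|\big).$$
Average over $s$ and use (21). The resulting bound does not depend on $k$, so Lemma 8 and the Cauchy–Schwarz inequality give
$$\mathbf E\max_{n\le k\le2n}\operatorname{err}_k\lesssim n^{-\nu}+\frac mn+m^{-1/2}\lesssim n^{-\nu}.$$
Summing over the blocks $[2^in,2^{i+1}n]$ proves (i). ∎

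### 4.2. The lower bound

The example superposes many planar rotations that come into phase at time $n$. One further, slower rotation brings a multiplier to the value at which an inequality constraint is released, also at time $n$.

For an angle $\theta$ put $q_\theta=\mathrm e^{\mathrm i\theta}\cos\theta$, so that $|q_\theta-1|=|\sin\theta|$. On $\mathbb C$ let
$$S_kz=\operatorname{Re}z+\mathrm i\,\frac{\gamma_{k+1}}{\gamma_k}\operatorname{Im}z.$$
Define $\varphi_{k,l}=\varphi_{k,l}(\theta)$ for $k\ge l$ by
$$\varphi_{l,l}=1,\qquad\varphi_{k+1,l}=S_k(q_\theta\varphi_{k,l}).$$
Let $\Theta=\frac\pi{2n}\mathbb Z\cap[1/m,2/m]$ and $J=|\Theta|\asymp n/m$. Set
$$v_l(\theta)=\operatorname{sgn}\operatorname{Im}\varphi_{n,l}(\theta),\qquad W_{k,l}=\frac{\gamma_n}{\gamma_kJ}\sum_{\theta\in\Theta}v_l(\theta)\operatorname{Im}\varphi_{k,l}(\theta).$$

**Lemma 9.** *Let $l=1$ or $n/2\le l\le3n/4$. Put $\varrho_1=(\gamma_n/\gamma_m)^{1/2}$, and $\varrho_l=1$ otherwise. There is a constant $c_0\in\,]0,1[$ such that, for large $n$:*

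(i) *$|W_{k,l}|\lesssim\varrho_l$ for $l\le k\le n$;*

(ii) *$W_{k,l}\ge c_0\varrho_l$ for $n-c_0m\le k\le n$;*

(iii) *$\sum_{\max\{l,n/2\}\le k\le n}W_{k,l}^2\lesssim m\varrho_l^2$.*

*Proof.* Let $\theta\in\Theta$. Since $n/m^2\to0$, we have $\cos^n\theta\to1$ uniformly. Put $\rho_t=\gamma_{t+1}/\gamma_t$ and
$$\Pi_{k,j}=\prod_{j\le t<k}\frac{1+\rho_t}2\asymp(\gamma_k/\gamma_j)^{1/2}.$$
We first show that, if the integer $C_0$ is large enough and $\max\{l,C_0m\}\le j\le k\le n$, then
$$\varphi_{k,l}=\Pi_{k,j}\,q_\theta^{k-j}\,\varphi_{j,l}\,\big(1+O(m/j)\big),\tag{22}$$
with an implied constant independent of $C_0$.

Write $\varphi_{k,l}=\Pi_{k,j}q_\theta^{k-j}\zeta_k$ and $\ell_t=(1-\rho_t)/(1+\rho_t)$. Then
$$\zeta_{k+1}=\zeta_k+\ell_k\mathrm e^{-2\mathrm i(k+1-j)\theta}\,\overline{\zeta_k}.$$
The sequence $\ell_t=O(1/t)$ is decreasing, so Abel summation gives
$$E_k:=\sum_{t\ge k}\ell_t\mathrm e^{-2\mathrm i(t+1-j)\theta}=O(m/k).$$
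The sequence $\zeta_k+E_k\overline{\zeta_k}$ has increments $E_{k+1}(\overline{\zeta_{k+1}}-\overline{\zeta_k})=O(m/k^2)|\zeta_k|$. Its modulus is at least $|\zeta_k|/2$ when $C_0$ is large. Gronwall's inequality now proves (22).

Next, $|\varphi_{k,l}|\le1$, and
$$\frac{|\varphi_{k+1,l}|}{\gamma_{k+1}}\ge\cos\theta\,\frac{|\varphi_{k,l}|}{\gamma_k},\qquad\operatorname{Re}\varphi_{k,1}\ge1-(k-1)\theta.\tag{23}$$
Take $j=\max\{l,C_0m\}$. Then $|\varphi_{j,l}|\asymp1$, with constants depending on $C_0$. This is trivial for $l\ne1$, where $j=l$. For $l=1$, use the second inequality of (23) up to time $\lfloor m/4\rfloor$ and the first one from there on. By (22), $|\varphi_{n,l}|\asymp\varrho_l$. Then (23) gives
$$\frac{\gamma_n}{\gamma_k}|\varphi_{k,l}|\lesssim\varrho_l\qquad(l\le k\le n),\tag{24}$$
which proves (i).

The function $\varphi_{j,l}$ is $(j-l)$-Lipschitz in $\theta$, and $j-l\le C_0m$. So it changes by $o(1)$ between neighbouring points of $\Theta$. By (22), the arguments of $\varphi_{n,l}$ at two neighbours differ by
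$$\frac{(n-j)\pi}{2n}+O(1/C_0)+o(1).$$
Fix $C_0$ so large that this lies in $[\pi/10,3\pi/5]$ for large $n$. Then $|\operatorname{Im}\varphi_{n,l}|\ge\sin(\pi/20)|\varphi_{n,l}|$ for at least one of any two neighbours. Hence $W_{n,l}\gtrsim\varrho_l$. By (24),
$$W_{k+1,l}-W_{k,l}=\frac{\gamma_n}{\gamma_kJ}\sum_\theta v_l(\theta)\operatorname{Im}\big((q_\theta-1)\varphi_{k,l}\big)=O(\varrho_l/m),$$
and (ii) follows.

For coefficients $b_\theta=O(\varrho_l/J)$, Parseval's identity on $\mathbb Z/4n\mathbb Z$ gives
$$\sum_{r=0}^n\Big|\sum_\theta b_\theta\mathrm e^{\mathrm ir\theta}\Big|^2\le4n\sum_\theta|b_\theta|^2\lesssim m\varrho_l^2.$$
The same bound holds with $q_\theta^r$ in place of $\mathrm e^{\mathrm ir\theta}$. To see this, expand
$$\cos^r\theta=\sum_{p\ge0}\frac{(r/n)^p(n\log\cos\theta)^p}{p!}$$
and use $|n\log\cos\theta|\le1$ and the triangle inequality. Now apply (22) with $j=\max\{l,\lceil n/2\rceil\}$, together with (24). The error terms contribute $O(n\varrho_l^2m^2/n^2)=O(m\varrho_l^2)$ to the sum of squares. This proves (iii). ∎

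*Proof of Theorem 7(ii).* **The problem.** Let $\theta_0=1/(4n)$ and regard $\mathcal H=\mathbb R\times\mathbb C^{\Theta\cup\{\theta_0\}}$ as a real Euclidean space. Let $b$ be the unit vector of the first factor. Let $w\perp b$ have coordinate $\mathrm i$ at $\theta_0$ and $\mathrm i/\sqrt J$ at each $\theta\in\Theta$, so that $\|w\|=\sqrt2$. For numbers $c_1,s>0$ chosen below, put
$$\mathcal V=\{0\}\times\mathbb R^{\Theta\cup\{\theta_0\}},\qquad\mathcal C=\mathbb R\times\prod_\theta\mathbb R\mathrm e^{\mathrm i\theta},\qquad\mathcal D=\mathcal V+\mathbb R_+(b+c_1\gamma_nw).$$
Take $f=\iota_{\mathcal C}$, $g=\iota_{\mathcal D}$ and $h=s\langle b\mid\cdot\rangle$. Then $F^*=0$ and $(0,-sb)\in\mathcal K$. We start from some $x_1\in\mathcal V$ and $u_1=-sb$. The noise will lie in $\mathcal C\cap b^\perp$.

After the normalization (10) we have $Q=0$, $u_1=0$ and $B=\partial(\iota_{\mathcal D}+s\langle b\mid\cdot\rangle)$. For every $x\in\mathcal D$,
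$$Bx\subset\{u\in\mathcal V^\perp\mid\langle u\mid b+c_1\gamma_nw\rangle\le s\},\qquad\text{with equality if }x\in\mathcal V.\tag{25}$$

**An auxiliary linear iteration.** Let $(\tilde x_k,\tilde u_k)$ be generated from $(x_1,0)$ with the same noise, but with $B$ replaced by $\partial\iota_{\mathcal V}$. Its first coordinates remain $0$. In the other coordinates, $\tilde x_k$ is real and $\tilde u_k$ is imaginary. Projecting onto $\mathbb R\mathrm e^{\mathrm i\theta}$ shows that $\tilde z_k=\tilde x_k+\gamma_k\tilde u_k$ obeys
$$\tilde z_{k+1}(\theta)=S_k\big(q_\theta\tilde z_k(\theta)-\gamma_ke_k(\theta)\big).$$

At $\theta_0$ take $x_1(\theta_0)=1$ and no noise. Put $H_k=(\gamma_n/\gamma_k)\operatorname{Im}\varphi_{k,1}(\theta_0)$. For $k\le n$ we have $\operatorname{Re}\varphi_{k,1}(\theta_0)\ge3/4$, and so
$$H_{k+1}-H_k=\frac{\gamma_n}{\gamma_k}\operatorname{Im}\big((q_{\theta_0}-1)\varphi_{k,1}(\theta_0)\big)\asymp\frac{\gamma_n}{n\gamma_k}.$$
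Therefore
$$H_n\asymp1,\qquad H_n-H_k\asymp\frac{n-k}n.\tag{26}$$

On $\Theta$ we distinguish two cases.

- If $\alpha\ge(\sqrt5-1)/2$, take $x_1(\theta)=v_1(\theta)/\sqrt J$ and no noise. Put $W_k=W_{k,1}$.
- Otherwise take $x_1(\theta)=0$. For $n/2\le l\le3n/4$ let $e_l(\theta)=-N_lv_l(\theta)q_\theta/\sqrt J$, with independent standard Gaussian variables $N_l$. At other times let $e_l=0$. Put $W_k=\sum_l\gamma_lN_lW_{k,l}$, summed over those $l<k$ that lie in $[n/2,3n/4]$.

In both cases,
$$\gamma_n\langle w\mid\tilde u_k\rangle=H_k+W_k.$$
Let $\varrho=n^{-\nu}$ and $m'=\lfloor c_0m\rfloor$. Then $\varrho\asymp\varrho_1$ in the first case, and $\varrho\asymp\gamma_n\sqrt n$ in the second. By Lemma 9,
$$|W_k|\lesssim\varrho\quad(k<n/2),\qquad\sum_{n/2\le k\le n}\mathbf EW_k^2\lesssim m\varrho^2.\tag{27}$$

Consider $\sum_{n-m'\le k<n}\gamma_kW_{k+1}$. By Lemma 9(ii), it is $\gtrsim\varrho$ in the first case. In the second, it is a centered Gaussian variable with standard deviation $\gtrsim\varrho$. So there is a constant $\vartheta>0$ such that
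$$V=\sum_{n-m'\le k<n}\gamma_k(W_{k+1}-2\vartheta\varrho)\qquad\text{satisfies}\qquad\mathbf EV_+\gtrsim\varrho.\tag{28}$$
None of these quantities depends on $c_1$. We now choose
$$s=c_1(H_n+\vartheta\varrho).$$

**Comparison of the two iterations.** Put
$$p_k=\big(c_1\gamma_n\langle w\mid\tilde u_k\rangle-s\big)_+=c_1\big(W_k-\vartheta\varrho-(H_n-H_k)\big)_+,\qquad\Lambda=\sum_{k<n}\gamma_kp_{k+1}.$$
By (26) and (27), $p_k=0$ for $k<n/2$ when $n$ is large. For the other $k\le n$ we have $p_k\le c_1W_k^2/(\vartheta\varrho)$. Hence
$$\mathbf E\Lambda\lesssim c_1\varrho.\tag{29}$$

By (25), $\hat u_k=\tilde u_k-p_kb$ belongs to $B\tilde x_k$. Since $b\in\mathcal C$, one iteration of the true method from $(\tilde x_k,\hat u_k)$, with noise $e_k$, produces
$$x^++\gamma_ku^+=\tilde x_{k+1}+\gamma_k\tilde u_{k+1}.$$
Let $D_k=\|x_k-\tilde x_k+\gamma_k(u_k-\hat u_k)\|$. Lemma 1 with $[e]=0$ gives
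$$\|x_{k+1}-\tilde x_{k+1}+\gamma_k(u_{k+1}-\hat u_{k+1})\|\le D_k+\gamma_kp_{k+1}.$$
By (3), the left side dominates both $D_{k+1}$ and $\gamma_k\|u_{k+1}-\hat u_{k+1}\|$. Since $D_1=0$ and $w\perp b$, we conclude that
$$\gamma_k|\langle w\mid u_{k+1}-\tilde u_{k+1}\rangle|\le\sqrt2\,\Lambda\qquad(k<n).\tag{30}$$

**The objective at time $n$.** We have $x_{k+1}-x_k=-\gamma_k(a_k+e_k+u_{k+1})$, and both $a_k\in\mathcal C^\perp$ and $e_k$ are orthogonal to $b$. Let $n-m'\le k<n$. Then $H_n-H_{k+1}\le\vartheta\varrho$, because $m/n=o(\varrho)$. By (25) and (30),
$$\langle b\mid x_{k+1}-x_k\rangle\ge\gamma_k\big(c_1\gamma_n\langle w\mid u_{k+1}\rangle-s\big)\ge c_1\gamma_k(W_{k+1}-2\vartheta\varrho)-\sqrt2\,c_1\gamma_n\Lambda.$$
Sum over these $k$. Since $\langle b\mid\cdot\rangle\ge0$ on $\mathcal D$, we obtain
$$\langle b\mid x_n\rangle\ge c_1\big(V_+-\sqrt2\,m'\gamma_n\Lambda\big).$$
By (28) and (29), $\mathbf E\langle b\mid x_n\rangle\ge c_1(c_2-c_3c_1)\varrho$, where $c_2,c_3>0$ do not depend on $c_1$. Take $c_1=c_2/(2c_3)$. Then $s\asymp1$, and so $\mathbf E[h(x_n)]\gtrsim n^{-\nu}$.

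Finally, $\|x_1\|$, $s$ and $\mathbf E\|e_k\|^2$ are bounded by a constant. Since $\mathcal C$ and $\mathcal D$ are cones, multiplying the starting pair, $h$ and the noise by a positive number multiplies all iterates by that number. A fixed rescaling therefore gives an instance for the prescribed $R$. ∎

**Remark 10.**

(i) Theorem 7(i) is a rate of almost sure convergence. Summing over $n=2^j$ shows that $\operatorname{err}_n=o(n^{-\nu}(\log n)^{1+\epsilon})$ almost surely, for every $\epsilon>0$.

(ii) For $g=0$, suitable steps give the last iterate the rate $n^{-1/2}$ up to a logarithm [15, 22]. With both nonsmooth terms, averaged iterates attain $n^{-1/2}$ [24]. Theorem 7(ii) shows that, with steps $\gamma n^{-\alpha}$ and $1/2<\alpha<1$, the last iterate stays polynomially behind both.

(iii) The lower bound concerns this algorithm and these step sizes. The instance depends on $n$ and has dimension of order $n^{1-\alpha}$, and its noise distribution depends on time. Other schedules, or a fixed instance, may give faster convergence.

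(iv) Weighted inequalities between pairs of iterates are a standard tool for last iterates [20, 23]. The new point in Lemma 8 is (19), which cancels the first-order effect of the changing step in the primal and dual variables at once. The description of Douglas-Rachford splitting on two lines as a damped rotation, and its use in slow examples, come from [3, 12]. Formula (22) is a discrete Liouville–Green approximation.
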